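\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\menu}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal reinsurance pricing under fixed cost\\ and private exponential preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how a risk-neutral monopolist should sell reinsurance to an insurer with exponential utility whose risk aversion $\eta\in[a,b]\subset(0,\infty)$ is private. In the diffusion risk model, the reinsurer commits to a menu of contracts. Each consists of a deterministic fee and an arbitrary claims-dependent retention process, with ceded claims priced fairly. For every distribution of $\eta$, an optimal menu exists and almost every buyer receives a waiting contract: no cover until the loss process enters a growing interval, and full cover afterwards. When $\eta$ has a continuous positive density, we determine the profit lost to private information as the total variance $V$ tends to infinity. It is of order $V$ with deterministic retentions, equals $\E[1/\eta]\log V+O(1)$ with treaties on the final aggregate loss, and converges to $\E[1/\eta]\log(4/3)$ with waiting contracts. Finally, in the Cram\'er--Lundberg model with a known light-tailed claim size distribution, layers dominate all other per-claim treaties, even if both risk aversion and claim frequency are private.
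\end{abstract}

\noindent\textbf{\textit{Keywords:}} Optimal Reinsurance; Fixed Cost; Screening; Optimal Stopping; Layers.\\
\textbf{\textit{MSC Classification codes:}} 91G05, 91B43, 60G40, 93E20.

\section{Introduction}

A reinsurance contract specifies how much of the insurer's risk is transferred, from which date, and at what price. When signing involves a fixed cost, the date becomes a decision in its own right. In \cite{EY} and \cite{LZY} the insurer postpones the purchase until her surplus reaches a suitable region, and \cite{FFT} treats the same question for the minimization of capital injections.

Under exponential utility, Brachetta and Ceci \cite{BC} found a different answer. The insurer buys immediately or never, her retention is deterministic, and there is an explicit maximal fee $K^*$ that she will pay. They point out that $K^*$ tells the reinsurer how much can be charged. However, $K^*$ depends on the insurer's risk aversion, which the reinsurer does not observe. We ask what the reinsurer should offer in that case, and whether immediate proportional cover survives when he designs the contracts.

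Screening of risk aversion was studied by Landsberger and Meilijson \cite{LM} in a static model with two types. The idea that a small probability of a very bad outcome deters the more risk-averse buyer is theirs, and with unbounded penalties it can make private information almost costless. Here there are no penalties: the reinsurer can only withhold cover. Hidden risk attitudes are treated in \cite{BCZ} and \cite{GLS} for distortion preferences, which are linear in the marginal indemnity. With dual utility and private loss distributions, \cite{GMSZ} obtain menus of deductibles or of coverage limits. Private risk and private risk aversion are combined in \cite{OS}, and \cite{LL} study a pricing game for irreversible reinsurance with known mean-variance preferences. To our knowledge, the optimal claims-dependent contracts for private risk aversion under expected utility have not been determined.

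We work in the diffusion model of \cite{BC}. The reinsurer is risk neutral, can commit, and collects his margin through a deterministic fee. Risk aversion has an arbitrary distribution on a compact subinterval of $(0,\infty)$. Our first main result, Theorem \ref{thm:main}, is that an optimal menu screens only through the starting time of the cover. Almost every buyer retains all the risk until her cumulative loss enters a growing interval, and retains none afterwards. The proof has two steps. We first show that a contract whose fee cannot be raised without disturbing incentives solves a control problem whose reward is concave on a single interval. We then show that this problem has a unique solution, given by a barrier of the kind introduced by Root \cite{Root}.

Our second main result, Theorem \ref{thm:large}, measures what waiting is worth when risk aversion has a continuous positive density and the total variance $V$ is large. Deterministic retentions lose a fixed fraction of the full-information profit. The best treaties on the final aggregate loss lose an amount of order $\log V$. Waiting contracts lose a bounded amount, and we identify its limit.

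Section \ref{sec:form} sets up the problem and Section \ref{sec:det} solves it for deterministic retentions. Sections \ref{sec:red} and \ref{sec:stop} contain the two steps above, which are combined in Section \ref{sec:sol}. Section \ref{sec:large} treats large portfolios. Section \ref{sec:CL} turns to per-claim treaties in the Cram\'er--Lundberg model, where the same method of replacing one contract at a time leads to layers.

\section{Problem formulation}\label{sec:form}

\subsection{Model formulation}

Fix a horizon $T>0$, an interest rate $R\ge0$, a net profit rate $p$ and a volatility $\sigma_0>0$. If the insurer retains the fraction $u_t\in[0,1]$ of her claims and pays the fair premium for the rest, her wealth follows
\[
dX_t=(RX_t+p)\,dt-\sigma_0u_t\,d\widetilde W_t,
\]
where $\widetilde W$ is a Brownian motion observed by both parties. She also pays a deterministic fee $K$. All amounts are valued at time $T$, so that, up to a constant, her terminal loss is $K+\int_0^T\sigma_0e^{R(T-t)}u_t\,d\widetilde W_t$. Put
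\[
V=\int_0^T\sigma_0^2e^{2R(T-t)}\,dt .
\]
After a deterministic change of time, the terminal loss is
\[
K+M^u,\qquad M^u=\int_0^Vu_t\,dW_t,
\]
with $W$ a standard Brownian motion. We use this time scale from now on.

The filtration $\mathbb F$ is the usual augmentation of the one generated by $W$ and by an independent uniform variable, drawn just after the contract is chosen. Thus lotteries are allowed.

\begin{Definition}[Contracts]
A contract is a pair $(K,u)$, where $K\in\R$ and $u$ is $\mathbb F$-predictable with values in $[0,1]$. It is a waiting contract if $u_t=\one_{\{t\le\tau\}}$ holds $dt\otimes d\PP$-a.e., where
\[
\tau=\inf\{t\in[0,V):W_t\in I_t\}\wedge V
\]
and the $I_t$ are deterministic closed intervals, possibly empty or unbounded, with $I_s\subseteq I_t$ for $s\le t$.
\end{Definition}

Let $\M$ be the set of laws of the variables $M^u$, with the weak topology. For $\mu\in\M$ and $s>0$ write
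\[
Z_\mu(s)=\int e^{sx}\mu(dx),\qquad \rho_s(\mu)=\frac1s\log Z_\mu(s).
\]
The function $\rho_s(\mu)$ is nonnegative and nondecreasing in $s$.

\begin{Proposition}\label{prop:M}
The set $\M$ is convex and compact, and
\begin{equation}\label{eq:subg}
1\le\E[e^{sM^u}]\le e^{s^2V/2}\qquad\text{for all }s\in\R .
\end{equation}
\end{Proposition}

\begin{proof}
The bounds follow from Jensen's inequality and the exponential martingale. Convexity follows by using the initial lottery.

By the Dambis--Dubins--Schwarz theorem \cite[V.1.7]{RY}, $M^u=B_\theta$, where $B$ is a Brownian motion in some filtration and $\theta\le V$ is a stopping time of that filtration. The joint laws of such pairs $(B,\theta)$ form a weakly compact set, and each is the law of $(W,\tau)$ for an $\mathbb F$-stopping time $\tau$; see \cite{BaCh} and \cite[Section 3]{BCH}. Since $W_\tau=M^u$ for $u_t=\one_{\{t\le\tau\}}$, the set $\M$ is a continuous image of this compact set.
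\end{proof}

By \eqref{eq:subg}, the integral of any continuous function of exponential growth is continuous on $\M$. Moreover, $Z_\mu$ and each of its derivatives are bounded on compact sets, uniformly in $\mu$.

\subsection{The profit maximization problem}

The insurer has utility $-e^{-\eta x}$. Her type $\eta$ is private and has distribution $F$ on $[a,b]$, where $0<a<b<\infty$. A contract matters to both parties only through $K$ and the law $\mu$ of $M^u$. Its certainty equivalent cost to type $\eta$ is $K+\rho_\eta(\mu)$. Buying nothing costs
\[
K^*(\eta)=\eta V/2 .
\]
This is the maximal fee of \cite{BC} at zero loading, valued at time $T$.

The reinsurer is risk neutral and bears a fixed cost $k\ge0$ when a contract is agreed. His profit is $K-k$ if he sells and $0$ otherwise.

\begin{Definition}[Menus]
A menu is a set of contracts whose pairs $(K,\mu)$ form a compact subset $\menu$ of $\R\times\M$. At time $0$ the insurer selects one contract or none, so as to attain
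\[
C(\eta)=\min\Bigl\{\eta V/2,\ \min_{(K,\mu)\in\menu}\bigl(K+\rho_\eta(\mu)\bigr)\Bigr\}.
\]
Ties are resolved in the reinsurer's favour. We write $\Pi(\eta)$ for the resulting profit and $U(\eta)=\eta V/2-C(\eta)\ge0$ for the insurer's rent.
\end{Definition}

The reinsurer commits to a menu, and his problem is
\begin{equation}\label{eq:P}
P=\sup_{\menu}\int\Pi(\eta)\,F(d\eta).
\end{equation}
If he knew $\eta$, he would sell immediate full cover at the fee $K^*(\eta)$ whenever this is profitable, and earn
\[
P_{\rm full}=\int(\eta V/2-k)^+F(d\eta).
\]

\section{The deterministic pricing problem}\label{sec:det}

Under the tariffs studied in \cite{BC}, which combine a fee with a proportional loading, the insurer's optimal retention is deterministic. The total loading is then deterministic too and can be included in $K$. Let $P_{\rm det}$ be the supremum in \eqref{eq:P} over menus with deterministic retentions. The following is the classical posted-price argument of \cite{My} and \cite{RZ}.

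\begin{Proposition}\label{prop:det}
We have
\[
P_{\rm det}=\max_{\eta\in[a,b]}(\eta V/2-k)^+F([\eta,b]),
\]
and this value is attained by offering immediate full cover at a single fee.
\end{Proposition}

\begin{proof}
Type $\eta$ retains a Gaussian risk of variance $(1-x(\eta))V$ for some $x(\eta)\in[0,1]$. The rent $U$ is a maximum of affine functions and has subgradient $Vx(\eta)/2$ at $\eta$. Hence $x$ is nondecreasing and $U(\eta)\ge\frac V2\int_a^\eta x(s)\,ds$. Let $\eta_y$ be the left endpoint of $\{x>y\}$ when this set is not empty. Then
\[
\Pi(\eta)\le\Bigl(\frac{\eta V}2-k\Bigr)x(\eta)-\frac V2\int_a^\eta x(s)\,ds
=\int_0^1\Bigl(\frac{\eta_yV}2-k\Bigr)\one_{\{x(\eta)>y\}}\,dy .
\]
Integration against $F$ gives the upper bound. Conversely, if $\eta V/2>k$, full cover at the fee $\eta V/2$ is bought by all types in $[\eta,b]$.
\end{proof}

\section{Reduction to a control problem}\label{sec:red}

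A menu can be improved one contract at a time, provided that the new contract is no more attractive to any type than the old one.

\begin{Definition}\label{def:imp}
A law $\mu\in\M$ is improvable at $\eta\in[a,b]$ if there are $\nu\in\M$ and $\varepsilon>0$ such that
\[
\varepsilon+\rho_s(\nu)\ge\rho_s(\mu)\quad\text{for all }s\in[a,b],\qquad\text{with equality at }s=\eta .
\]
\end{Definition}

Call a function $\varphi\in C^2(\R)$ a \emph{screening reward} if $\varphi$ and its first two derivatives have at most exponential growth, $\varphi''$ has at most two zeros, and $\{\varphi''\le0\}$ is an interval, possibly empty.

\begin{Theorem}\label{thm:red}
If $\mu\in\M$ is not improvable at $\eta$, then there is a screening reward $\varphi$ such that $\mu$ maximizes $\int\varphi\,d\nu$ over $\nu\in\M$.
\end{Theorem}

\begin{proof}
Put $m(\nu)=(Z_\nu(\eta),Z_\nu'(\eta))$. This pair determines the value and the derivative of $s\mapsto\rho_s(\nu)$ at $\eta$. The set $\mathcal S=m(\M)\subset\R^2$ is convex.

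Suppose first that $m(\mu)$ is not interior to $\mathcal S$. A supporting line shows that $\mu$ maximizes the integral of $\varphi(x)=(\alpha+\beta x)e^{\eta x}$ for some $(\alpha,\beta)\neq(0,0)$. Since $e^{-\eta x}\varphi''(x)$ is affine and not identically zero, $\varphi$ is a screening reward.

Now let $m(\mu)=(m_1,m_2)$ be interior to $\mathcal S$. Set $\M_0=\{\nu\in\M:m(\nu)=m(\mu)\}$ and
\[
h_s(x)=\frac{e^{sx}-e^{\eta x}-(s-\eta)xe^{\eta x}}{(s-\eta)^2},
\]
extended by continuity to $s=\eta$. We claim that no $\nu\in\M_0$ satisfies
\begin{equation}\label{eq:strict}
\int h_s\,d(\nu-\mu)>0\qquad\text{for all }s\in[a,b].
\end{equation}

Suppose that $\nu$ does. Since $Z_\nu(s)-Z_\mu(s)=(s-\eta)^2\int h_s\,d(\nu-\mu)$, there is $c>0$ with
\begin{equation}\label{eq:room}
\rho_s(\nu)-\rho_s(\mu)\ge c(s-\eta)^2,\qquad s\in[a,b].
\end{equation}
Translating $\nu$ by $-\varepsilon$ changes $m(\nu)$ into
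\[
m_\varepsilon=e^{-\eta\varepsilon}(m_1,\,m_2-\varepsilon m_1)=m(\mu)+O(\varepsilon).
\]
The translate is not in $\M$, but we can reproduce $m_\varepsilon$ within $\M$. Indeed, since $m(\mu)$ is interior, there is a constant $c_1$ such that for all small $\varepsilon>0$ some $\lambda_\varepsilon\in\M$ satisfies
\[
m(\lambda_\varepsilon)=m(\mu)+\frac{m_\varepsilon-m(\mu)}{c_1\varepsilon}.
\]
Then $\nu_\varepsilon=(1-c_1\varepsilon)\nu+c_1\varepsilon\lambda_\varepsilon$ belongs to $\M$ and $m(\nu_\varepsilon)=m_\varepsilon$. Therefore
\[
D(s)=\varepsilon+\rho_s(\nu_\varepsilon)-\rho_s(\nu)
=\varepsilon+\frac1s\log\Bigl(1+c_1\varepsilon\Bigl(\frac{Z_{\lambda_\varepsilon}(s)}{Z_\nu(s)}-1\Bigr)\Bigr)
\]
satisfies $D(\eta)=D'(\eta)=0$, and $D''=O(\varepsilon)$ uniformly on $[a,b]$. For small $\varepsilon$ we get $D(s)\ge-c(s-\eta)^2$. Together with \eqref{eq:room}, this makes $\mu$ improvable at $\eta$, a contradiction. The claim follows.

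The functions $s\mapsto\int h_s\,d(\nu-\mu)$, $\nu\in\M_0$, thus form a convex subset of $C[a,b]$ that misses the open cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\xi$ on $[a,b]$ such that $\mu$ maximizes the integral of $h=\int h_s\,\xi(ds)$ over $\M_0$.

The function $y\mapsto\max\{\int h\,d\nu:\nu\in\M,\ m(\nu)=y\}$ is finite and concave on $\mathcal S$. It has a supergradient $(\alpha,\beta)$ at the interior point $m(\mu)$. Hence $\mu$ maximizes over all of $\M$ the integral of
\[
\varphi(x)=h(x)-(\alpha+\beta x)e^{\eta x}.
\]
Finally,
\[
\frac{d^2}{dx^2}\bigl(e^{-\eta x}\varphi''(x)\bigr)=\int s^2e^{(s-\eta)x}\,\xi(ds)>0 .
\]
So $e^{-\eta x}\varphi''$ is strictly convex, and $\varphi$ is a screening reward.
\end{proof}

\section{The optimal stopping problem}\label{sec:stop}

Fix a screening reward $\varphi$ and put $J=\{\varphi''\le0\}$. The function $\varphi$ is strictly concave on the interval $J$. For $t\in[0,V]$ define
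\[
w(t,x)=\sup_{\theta\le V-t}\E[\varphi(x+B_\theta)],\qquad I_t=\{x:w(t,x)=\varphi(x)\},
\]
where $B$ is a Brownian motion and $\theta$ ranges over stopping times.

We use the standard facts of finite-horizon optimal stopping \cite[Chapter I]{PS}. The function $w$ is continuous, nonincreasing in $t$ and not smaller than $\varphi$. The first time $s$ at which $x+B_s\in I_{t+s}$ is optimal. The process $w(t+s,x+B_s)$ is a supermartingale in any filtration in which $B$ is a Brownian motion, so enlarging the filtration does not change $w$. It follows that every optimal $\theta$ satisfies $x+B_\theta\in I_{t+\theta}$, and that this supermartingale is a martingale up to $\theta$.

\begin{Lemma}\label{lem:stop}
The following statements hold.
\begin{enumerate}
\item The sets $I_t$ are closed intervals, nondecreasing in $t$, and $I_t\subseteq J$ for $t<V$.
\item If $\theta$ is optimal for $w(t,x)$ and $t+\theta<V$ a.s., then $\theta=0$ a.s.
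\end{enumerate}
\end{Lemma}

\begin{proof}
Closedness and monotonicity follow from the properties of $w$, and $I_V=\R$. Let $t<V$. If $\varphi''(x)>0$, waiting briefly in a neighbourhood of $x$ gives a strict gain. Hence $I_t\subseteq J$.

Let $x_1<x<x_2$ with $x_1,x_2\in I_t$. Started from $(t,x)$, the optimal entry rule stops no later than the first visit to $x_1$ or $x_2$. Since $\varphi$ is concave on $[x_1,x_2]\subseteq J$, Jensen's inequality gives $w(t,x)\le\varphi(x)$. Thus $x\in I_t$.

For the second statement, $x+B_\theta\in I_{t+\theta}\subseteq J$ a.s. Jensen's inequality gives
\[
\varphi(x)\le w(t,x)=\E[\varphi(x+B_\theta)]\le\varphi(x).
\]
By strict concavity $B_\theta=0$ a.s., so $\E[\theta]=\E[B_\theta^2]=0$.
\end{proof}

\begin{Theorem}\label{thm:stop}
The maximum of $\E[\varphi(M^u)]$ over retention processes is $w(0,0)$. Up to $dt\otimes d\PP$-null sets, the only maximizer is
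\[
u_t=\one_{\{t\le\tau\}},\qquad\tau=\inf\{t:W_t\in I_t\}.
\]
If $\tau$ is a.s. constant, then $\tau=0$ or $\tau=V$.
\end{Theorem}

\begin{proof}
For a retention process $u$ put $A_t=\int_0^tu_s^2\,ds\le t$. By the Dambis--Dubins--Schwarz theorem, $\int_0^tu_s\,dW_s=B_{A_t}$, where $B$ is a Brownian motion in a filtration $(\mathcal G_s)$ for which each $A_t$ is a stopping time. Hence $\E[\varphi(M^u)]\le w(0,0)$, and the stated process attains this bound.

Now let $u$ be any maximizer and let $\sigma=\inf\{s:B_s\in I_s\}$. The stopping time $A_V$ is optimal, so $A_V\ge\sigma$.

\emph{Step 1: $A_V=\sigma$.} Suppose that $\PP(A_V>\sigma)>0$. Brownian motion returns to its starting point at arbitrarily small positive times. So, for some $\varepsilon>0$, the stopping time
\[
\zeta=\inf\{s\ge\sigma+\varepsilon:B_s=B_\sigma\}
\]
satisfies $\PP(\zeta<A_V)>0$. On this event $B_\zeta\in I_\sigma\subseteq I_\zeta$, and the martingale property gives
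\[
\E[\varphi(B_{A_V})\mid\mathcal G_\zeta]=w(\zeta,B_\zeta)=\varphi(B_\sigma)=w(\sigma,B_\sigma).
\]
Conditionally on $\mathcal G_\zeta$, the stopping time $\theta=A_V-\zeta$ of the Brownian motion $B_{\zeta+\cdot}-B_\zeta$ is therefore optimal for $w(\sigma,B_\sigma)$. But $\theta>0$ and $\sigma+\theta\le V-\varepsilon$, contrary to Lemma \ref{lem:stop}.

\emph{Step 2: $A_t=t\wedge A_V$.} Fix $t$. Since $A_V-A_t\le V-t$, the strong Markov property at $A_t$ gives the first inequality in
\[
w(0,0)=\E[\varphi(B_{A_V})]\le\E[w(t,B_{A_t})]\le\E[w(A_t,B_{A_t})]\le w(0,0).
\]
Hence $w(t,B_{A_t})=w(A_t,B_{A_t})$ a.s.

If $s<t$ and $w(s,x)=w(t,x)$, an optimal rule for $w(t,x)$ is also optimal for $w(s,x)$. By Lemma \ref{lem:stop} it is zero, so $x\in I_s$. Thus on $\{A_t<t\}$ we have $B_{A_t}\in I_{A_t}$, and so $A_t\ge\sigma=A_V$. This proves $A_t=t\wedge A_V$ a.s. for each $t$, and then for all $t$ by continuity.

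Consequently $u=1$ before $A_V$ and $u=0$ afterwards. So $B=W$ on $[0,A_V]$ and $A_V=\sigma=\tau$.

Finally, if $\tau=t_0\in(0,V)$ a.s., the closed set $I_{t_0}$ is all of $\R$. Then $J=\R$, so $\varphi$ is concave and $I_0=\R$. This gives $\tau=0$, a contradiction.
\end{proof}

\section{Solution to the original problem}\label{sec:sol}

\begin{Theorem}\label{thm:main}
Let $F$ be any probability measure on $[a,b]$ and let $k\ge0$.
\begin{enumerate}
\item Problem \eqref{eq:P} has an optimal menu.
\item In every optimal menu, $F$-almost every type buys either nothing or a waiting contract.
\item The starting time of that contract is identically $0$, identically $V$, or not a.s. constant.
\end{enumerate}
\end{Theorem}

\begin{proof}
Contracts with $K>bV/2$ are never selected, and deleting those with $K<k$ does not reduce the profit from any type. We may therefore maximize over the closed subsets of the compact metrizable space $[k,bV/2]\times\M$. These form a compact space in the Hausdorff topology.

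If $\menu_n\to\menu$, then $C_n(\eta)\to C(\eta)$, and any limit point of the options selected by $\eta$ minimizes her cost under $\menu$. By the tie rule, $\limsup_n\Pi_n(\eta)\le\Pi(\eta)$. The same argument shows that $\Pi$ is upper semicontinuous in $\eta$, hence measurable. Profits are bounded, so Fatou's lemma shows that the expected profit is upper semicontinuous in the menu. This proves existence.

Let $\menu$ be a nonempty optimal menu, with cost function $C$ and smallest fee $K_0$. Enlarge it to
\[
\menu'=\menu\cup\bigl\{(K,\mu)\in[K_0,bV/2]\times\M:\ K+\rho_s(\mu)\ge C(s)\text{ for all }s\in[a,b]\bigr\}.
\]
This is a menu with the same cost function, so its profit $\widehat\Pi$ satisfies $\widehat\Pi\ge\Pi$. By optimality, $\widehat\Pi=\Pi$ $F$-a.e.

Suppose that $\eta$ selects $(K,\mu)\in\menu$ and that $\mu$ is improvable at $\eta$, with $\nu$ and $\varepsilon$ as in Definition \ref{def:imp}. The contract $(K+\varepsilon,\nu)$ costs at least $C(s)$ to every type $s$, and exactly $C(\eta)$ to type $\eta$. In particular $K+\varepsilon\le C(\eta)\le bV/2$. So it belongs to $\menu'$, and $\widehat\Pi(\eta)>\Pi(\eta)$.

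Thus, for almost every buyer $\eta$, the selected law is not improvable at $\eta$. Theorems \ref{thm:red} and \ref{thm:stop} and Lemma \ref{lem:stop} give the remaining statements.
\end{proof}

The theorem excludes partial retentions, initial lotteries, deterministic delays and cover that is later withdrawn. It does allow immediate full cover, so it remains to see that waiting actually occurs. For small $k$, this is so whenever a best posted fee at $k=0$ excludes some types.

\begin{Proposition}\label{prop:wait}
Suppose that $\eta F([\eta,b])$ has a maximizer $\eta_0\in[a,b]$ with $F([a,\eta_0))>0$. Then $P>P_{\rm det}$ for $k=0$ and for all sufficiently small $k>0$. In that case, in every optimal menu, the types whose cover starts at a nonconstant time do not form an $F$-null set.
\end{Proposition}

\begin{proof}
Both $P$ and $P_{\rm det}$ are $1$-Lipschitz in $k$, so for the inequality we may take $k=0$. Choose $\eta_1<\eta_0$ with $F([a,\eta_1])>0$. Let $\mu_c$ be the retained law when full cover starts at $V/2$ if $W_{V/2}<-c$, and no cover is given otherwise. With $\Phi$ the standard normal distribution function, its value to type $\eta$ is
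\[
v_c(\eta)=\frac{\eta V}2-\rho_\eta(\mu_c)
=-\frac1\eta\log\Bigl[1-\bigl(1-e^{-\eta^2V/4}\bigr)\Phi\Bigl(-\frac{c+\eta V/2}{\sqrt{V/2}}\Bigr)\Bigr].
\]
By the Gaussian tail asymptotics, $K:=\min_{[a,\eta_1]}v_c>v_c(\eta_0)>0$ for large $c$.

Offer $(K,\mu_c)$ together with immediate full cover at the fee $\eta_0V/2$. For $\eta\ge\eta_0$,
\[
K+\rho_\eta(\mu_c)\ge K+\rho_{\eta_0}(\mu_c)>\eta_0V/2,
\]
so these types still buy full cover. The types in $[a,\eta_1]$ now pay $K$. By Proposition \ref{prop:det}, $P>P_{\rm det}$.

If almost all types selected deterministic options in an optimal menu, deleting the other contracts would give $P\le P_{\rm det}$. The last assertion therefore follows from Theorem \ref{thm:main}.
\end{proof}

Facing the posted tariff of \cite{BC}, the insurer never gains by waiting. Here the reinsurer imposes the wait. A contract that starts only after favourable experience leaves the worst scenarios uncovered, and these matter most to the most risk-averse types. It can therefore be sold cheaply without attracting them.

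\section{Large portfolios}\label{sec:large}

We now let $V\to\infty$, with $a$, $b$, $k$ and $F$ fixed. For comparison we also consider \emph{aggregate treaties}, for which
\[
M^u=r(W_V)-\E[r(W_V)],\qquad r\text{ nondecreasing and $1$-Lipschitz}.
\]
These are contracts in our sense, with $u_t=\E[r'(W_V)\mid\mathcal F_t]$. They include quota-share and stop-loss treaties, with or without limits. Let $P_{\rm agg}$ be the supremum in \eqref{eq:P} over menus of aggregate treaties.

\begin{Theorem}\label{thm:large}
Suppose that $F$ has a continuous, strictly positive density $f$ on $[a,b]$. As $V\to\infty$,
\begin{align}
P_{\rm full}-P_{\rm det}&=\frac V2\Bigl(\int\eta\,F(d\eta)-\max_\eta\eta F([\eta,b])\Bigr)+O(1),\label{eq:A1}\\
P_{\rm full}-P_{\rm agg}&=\log V\int\frac{F(d\eta)}\eta+O(1),\label{eq:A2}\\
P_{\rm full}-P&=\log\frac43\int\frac{F(d\eta)}\eta+o(1).\label{eq:A3}
\end{align}
The coefficient of $V$ in \eqref{eq:A1} is positive. The limit in \eqref{eq:A3} is attained by menus of waiting contracts with linear boundaries. Along optimal menus for \eqref{eq:P}, the expected rent $\int U\,dF$ tends to zero.
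\end{Theorem}

We need two lemmas. The first limits how fast the cost of a contract can grow with risk aversion, in terms of the risk that the contract leaves to the buyer. Below, all asymptotic estimates are uniform over types and contracts, and $c$ denotes a positive constant depending only on $a$ and $b$.

\begin{Lemma}\label{lem:slope}
Let $\mu\in\M$ and $\eta\in[a,b]$, and write $Z=Z_\mu(\eta)$.
\begin{enumerate}
\item We have $\partial_\eta\rho_\eta(\mu)\le2V(1-1/Z)+3/a^2$.
\item If $\mu$ comes from an aggregate treaty, then $x:=V/2-\partial_\eta\rho_\eta(\mu)\ge0$. For all large $V$, moreover, $Z\ge V/(1+4x)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $M=M^u$ have law $\mu$.

\emph{Part 1.} For every real $y$,
\[
y(e^y-1)\le(y^++2)(e^y-1-y).
\]
For $y\ge0$ this is $e^y\ge1+y+y^2/2$. For $y\le0$ it holds because $(2-y)e^y-2-y$ is nonincreasing and vanishes at $0$.

Put $y_0=2\eta^2V$. Using $y^+\le y_0+(y-y_0)^+$ and $(y-y_0)^+(e^y-1-y)\le e^{2y-y_0}$, we obtain
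\[
ye^y\le y+(y_0+2)(e^y-1-y)+e^{2y-y_0}.
\]
Take $y=\eta M$ and use $\E[M]=0$ and \eqref{eq:subg}. This gives
\[
\eta\,\E[Me^{\eta M}]\le(2\eta^2V+2)(Z-1)+1.
\]
The claim follows, since $\partial_\eta\rho_\eta(\mu)\le\E[Me^{\eta M}]/(\eta Z)$.

\emph{Part 2.} Write $r'=r'(W_V)\in[0,1]$. The Gaussian logarithmic Sobolev inequality \cite{Gross} gives
\[
\eta^2Z\,\partial_\eta\rho_\eta(\mu)=\E[\eta Me^{\eta M}]-Z\log Z\le\frac{\eta^2V}2\,\E[(r')^2e^{\eta M}].
\]
Hence
\begin{equation}\label{eq:lsi}
x\ge\frac V{2Z}\,\E[(1-r')e^{\eta M}]\ge0 .
\end{equation}

If $Z>V$, there is nothing more to prove. Otherwise $\PP(M>y)\le Ve^{-\eta y}$. So $\E[(M^+)^2]=O(\log^2V)$ and $\E|M|=2\E[M^+]=O(\log V)$. Gaussian integration by parts, the Cauchy--Schwarz inequality and $\E[M^2]\le V$ give
\[
\E[r']=\frac{\E[MW_V]}V\le\frac{(\E|M|)^{1/2}\,(\E[|M|W_V^2])^{1/2}}V=O\bigl(V^{-1/4}\log^{1/2}V\bigr).
\]
Consequently $\E[r'M]\le(\E[r']\,\E[(M^+)^2])^{1/2}=o(1)$. For large $V$,
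\[
\E[(1-r')e^{\eta M}]\ge\E[(1-r')(1+\eta M)]=1-\E[r']-\eta\,\E[r'M]\ge\tfrac12 .
\]
By \eqref{eq:lsi}, $4xZ\ge V$.
\end{proof}

The second lemma constructs the contracts. Put $\delta=e^{-\sqrt V}$, and let $\mu_\gamma$ be the law of $W_{\tau_\gamma}$, where
\[
\tau_\gamma=\inf\{t:W_t\le\gamma t-\delta\}\wedge V .
\]
At each fixed $\gamma$, the time $\tau_\gamma$ is a.s. continuous in $\gamma$. So $\gamma\mapsto\mu_\gamma$ is continuous. Define
\[
\Gamma(\eta)=\{\gamma\in[\eta,2\eta]:Z_{\mu_\gamma}(\eta)=4/3\},\qquad K(\eta)=\frac{\eta V}2-\frac1\eta\log\frac43 .
\]
For $\gamma\in\Gamma(\eta)$, type $\eta$ is indifferent between $(K(\eta),\mu_\gamma)$ and buying nothing.

\begin{Lemma}\label{lem:lin}
Fix $y_0>0$. For all large $V$ and all $\eta\in[a,b]$, the set $\Gamma(\eta)$ is not empty, and
\[
K(\eta)+\rho_s(\mu_\gamma)>sV/2\qquad\text{whenever }\gamma\in\Gamma(\eta)\text{ and }\eta+y_0/V\le s\le b .
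\]
\end{Lemma}

\begin{proof}
Let $\gamma\in[\eta,2\eta]$, $\tau=\tau_\gamma$ and $H(s)=Z_{\mu_\gamma}(s)-1$. Since $W_\tau\ge\gamma\tau-\delta$,
\[
1=\E[e^{\gamma W_\tau-\gamma^2\tau/2}]\ge e^{-\gamma\delta/2}\,\E[e^{\gamma W_\tau/2}].
\]
Hence
\begin{equation}\label{eq:up}
H(\gamma/2)\le e^{\gamma\delta/2}-1=O(\delta).
\end{equation}

The untruncated hitting time of the line has density $\delta(2\pi t^3)^{-1/2}e^{-(\delta-\gamma t)^2/(2t)}$. Integrating over $[V,V+1]$ gives $\PP(\tau=V)\ge c\,\delta V^{-3/2}e^{-\gamma^2V/2}$. On this event $W_\tau\ge\gamma V-\delta$. Thus, for large $V$,
\begin{equation}\label{eq:low}
H(\eta)=\E[e^{\eta W_\tau}-1-\eta W_\tau]\ge c\,\delta V^{-3/2}e^{\gamma(\eta-\gamma/2)V}.
\end{equation}
So $H(\eta)>1/3$ when $\gamma=\eta$, while \eqref{eq:up} gives $H(\eta)<1/3$ when $\gamma=2\eta$. Hence $\Gamma(\eta)$ is a nonempty subset of $(\eta,2\eta)$.

Let $\gamma\in\Gamma(\eta)$. By \eqref{eq:low},
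\[
\gamma(\eta-\gamma/2)V\le\sqrt V+O(\log V),
\]
and in particular $\gamma=2\eta-o(1)$. By It\^o's formula, $H(s)/s^2=\frac12\E\int_0^\tau e^{sW_t}dt$. So $G(s)=\log(H(s)/s^2)$ is convex. By \eqref{eq:up}, $G(\eta)-G(\gamma/2)\ge\sqrt V-O(1)$. The slope of $G$ to the right of $\eta$ is therefore at least
\[
\frac{\sqrt V-O(1)}{\eta-\gamma/2}\ge(2\eta-o(1))V .
\]

Let $s>\eta$ and $y=(s-\eta)V$. We get $H(s)\ge\frac13e^{(2\eta-o(1))y}$, and so
\begin{equation}\label{eq:gap}
s\Bigl(K(\eta)+\rho_s(\mu_\gamma)-\frac{sV}2\Bigr)\ge\log\Bigl(1+\frac13e^{(2\eta-o(1))y}\Bigr)-\frac{sy}2-\frac s\eta\log\frac43 .
\end{equation}

Suppose that $s\le3\eta$. The right-hand side is at least $(\eta/2-o(1))y-O(1)$, so it is positive for $y$ above some constant $y_1$. For $y\in[y_0,y_1]$ it converges uniformly to
\[
\log\Bigl(1+\frac13e^{2\eta y}\Bigr)-\frac{\eta y}2-\log\frac43 .
\]
This function of $y$ is strictly convex, and it vanishes at $0$ together with its derivative. It is thus bounded away from zero for $(\eta,y)\in[a,b]\times[y_0,y_1]$.

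Suppose now that $s>3\eta$, so that $s-\gamma>a$. A Brownian motion with drift $s-\gamma$ never reaches $-\delta$ with probability $1-e^{-2(s-\gamma)\delta}$. Girsanov's theorem gives
\[
Z_{\mu_\gamma}(s)\ge e^{s^2V/2}(1-e^{-2a\delta}).
\]
Hence $\rho_s(\mu_\gamma)\ge sV/2-O(\sqrt V)$. Since $K(\eta)\ge aV/2-O(1)$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Take $V$ so large that $aV/2>k$. Formula \eqref{eq:A1} follows from Proposition \ref{prop:det}. Its coefficient is positive because Markov's inequality is strict for a law with a density.

For a given menu, put $S(\eta)=\eta V/2-k-\Pi(\eta)$. The profit lost relative to $P_{\rm full}$ is $\int S\,dF$. Let $\nu_\eta$ be the law retained by type $\eta$, and let $Z=Z_{\nu_\eta}(\eta)$. Then
\begin{equation}\label{eq:S}
S(\eta)-U(\eta)=
\begin{cases}\eta^{-1}\log Z&\text{if $\eta$ buys a contract,}\\ \eta V/2-k&\text{otherwise.}\end{cases}
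\end{equation}
The function $C$ is a minimum of smooth, uniformly Lipschitz functions. So $U$ is Lipschitz, and at each interior point of differentiability
\begin{equation}\label{eq:env}
U'(\eta)=V/2-\partial_s\rho_s(\nu_\eta)\big|_{s=\eta}.
\end{equation}

\emph{Lower bound in \eqref{eq:A3}.} Put $q=1-1/Z$. By \eqref{eq:env} and Lemma \ref{lem:slope},
\[
q-\frac14\ge-\frac{U'+3/a^2}{2V}.
\]
By convexity, $\log Z=-\log(1-q)\ge\log\frac43+\frac43(q-\frac14)$. The last expression is bounded above, so for large $V$ both cases of \eqref{eq:S} give
\[
S-U\ge\frac1\eta\Bigl(\log\frac43-\frac2{3V}\bigl(U'+3/a^2\bigr)\Bigr)\qquad\text{a.e.}
\]
Also $S-U\ge0$. Choose $g\in C^1$ with compact support in $(a,b)$ and $0\le g\le f$. Then $\int Sf\ge\int Uf+\int(S-U)g$, and integration by parts yields
\[
\int Sf\,d\eta\ge\int U\Bigl(f+\frac2{3V}\Bigl(\frac g\eta\Bigr)'\Bigr)d\eta+\log\frac43\int\frac g\eta\,d\eta-O(1/V).
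\]
For large $V$, and for every menu, it follows that
\begin{equation}\label{eq:rent}
\int S\,dF\ge\frac12\int U\,dF+\log\frac43\int\frac g\eta\,d\eta-O(1/V).
\end{equation}
Let $V\to\infty$, and then let $g$ increase to $f$.

\emph{Upper bound in \eqref{eq:A3}.} Consider the compact menu
\[
\{(K(\eta),\mu_\gamma):\eta\in[a,b],\ \gamma\in\Gamma(\eta)\}.
\]
For large $V$ all its fees exceed $k$, and every type $s$ has a contract that is as good as buying nothing. Hence every type buys. By Lemma \ref{lem:lin}, type $s$ pays $K(\eta)$ for some $\eta>s-y_0/V$. Since $K(\cdot)$ is increasing,
\[
S(s)\le\frac1s\log\frac43+\frac{y_0}2+o(1).
\]
As $y_0$ is arbitrary, \eqref{eq:A3} follows. Applying \eqref{eq:rent} to optimal menus now shows that $\int U\,dF\to0$.

\emph{Lower bound in \eqref{eq:A2}.} Take a menu of aggregate treaties. Buying nothing corresponds to $r(x)=x$. By \eqref{eq:S}, \eqref{eq:env} and Lemma \ref{lem:slope}, for large $V$,
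\[
U'\ge0,\qquad S-U\ge\frac{\log V-\log(1+4U')}\eta\qquad\text{a.e.}
\]
With $\bar F(\eta)=F([\eta,b])$, we have $\int U\,dF\ge\int U'\bar F\,d\eta$. Minimization over $x\ge0$ gives
\[
x\bar F-\frac f\eta\log(1+4x)\ge-\frac f\eta\log^+\frac{4f}{\eta\bar F}.
\]
The right-hand side does not depend on $V$. It is integrable because $\bar F(\eta)\ge(b-\eta)\min f$. This proves the lower bound.

\emph{Upper bound in \eqref{eq:A2}.} We use full cover up to a limit. Put
\[
Y_L=(W_V-L)^+,\qquad\psi(s,L)=\frac1s\log\E[e^{sY_L}],\qquad L(\eta)=\frac{\eta V}2-\frac{\log V}\eta .
\]
For $V>1$ the function $L(\cdot)$ is increasing. Moreover, $\partial_L\psi=\PP(W_V\le L)/\E[e^{sY_L}]-1$ is decreasing in $s$, so $\partial_s\psi$ is decreasing in $L$. Define
\[
C(\eta)=\frac{aV}2+\int_a^\eta\partial_s\psi(t,L(t))\,dt,
\]
and price the treaty that retains $Y_{L(\eta)}$ so that it costs $C(\eta)$ to type $\eta$. Its cost to any type $\eta'$ is then
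\[
C(\eta)+\int_\eta^{\eta'}\partial_s\psi(t,L(\eta))\,dt\ge C(\eta').
\]
By Lemma \ref{lem:slope}, $\partial_s\psi\le V/2$, so $C(\eta)\le\eta V/2$. Thus $C$ is the cost function of this menu. Since $\E[Y_L]\ge0$, we have $S(\eta)\le U(\eta)+\psi(\eta,L(\eta))$.

At $L=L(\eta)$ we have $e^{\eta^2V/2-\eta L}=V$. Up to errors that are exponentially small in $V$,
\begin{align*}
\E[e^{\eta Y_L}]&=\PP(W_V\le L)+V\,\PP(W_V+\eta V>L)\simeq1+V,\\
\E[Y_Le^{\eta Y_L}]&=V\,\E[(W_V+\eta V-L)^+]\simeq V\Bigl(\frac{\eta V}2+\frac{\log V}\eta\Bigr).
\end{align*}
Hence $\psi(\eta,L(\eta))=\eta^{-1}\log V+o(1)$ and $\partial_s\psi(\eta,L(\eta))=(V-1)/2+o(1)$. So $U=O(1)$, and \eqref{eq:A2} follows.
\end{proof}

Thus the reinsurer can collect, on average, all but a bounded part of the maximal fee $K^*(\eta)$ without observing $\eta$. Neither deterministic retentions nor aggregate treaties achieve this.

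\begin{Remark}
The contracts of Lemma \ref{lem:lin} start almost immediately with high probability. They screen through rare paths along which losses accumulate at a rate close to $2\eta$. Theorem \ref{thm:large} therefore relies on the Gaussian tails of the model, and we do not claim the same constants for a compound Poisson portfolio. For finite $V$, Theorem \ref{thm:main} determines the form of the optimal contracts, but it does not give the intervals $I_t$ in closed form.
\end{Remark}

\section{The Cram\'er--Lundberg model}\label{sec:CL}

We close with the counterpart of Theorem \ref{thm:main} for treaties that apply one retention function to every claim. Here the insurer may also have private information about her claim frequency.

There is no interest. The claims $Y_1,Y_2,\dots$ are i.i.d. copies of a variable $Y\ge0$ whose law is known and satisfies $\E[e^{sY}]<\infty$ for some $s>b$. Their number $N$ is independent of them, with $\E[N]>0$ and $\E[z^N]<\infty$ for all $z>0$. A type consists of $\eta\in[a,b]$ and the law of $N$, for example a Poisson law with private intensity.

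A per-claim treaty is a pair $(K,r)$, where $r$ is nondecreasing and $1$-Lipschitz with $r(0)=0$. Its cost to the insurer is
\begin{equation}\label{eq:CL}
K+\frac1\eta\log\E\Bigl[\bigl(\E[e^{\eta r(Y)}]\bigr)^N\Bigr].
\end{equation}
The reinsurer's profit is $K-k-(1+\vartheta)\,\E[N]\,\E[Y-r(Y)]$, where $\vartheta\ge0$ is an expense rate. A \emph{layer} is a retention function of the form
\[
\ell_{d,L}(y)=\min\{y,d\}+(y-L)^+,\qquad0\le d\le L\le\infty .
\]
The next lemma uses a sign-change argument in the manner of Karlin and Novikoff \cite{KN}.

\begin{Lemma}\label{lem:layer}
For every retention function $r$ and every $\eta\in[a,b]$ there is a layer $\ell$ such that
\[
\E[e^{s\ell(Y)}]\ge\E[e^{sr(Y)}]\quad\text{for all }s\in[a,b],\qquad\text{with equality at }s=\eta .
\]
Moreover, $\E[\ell(Y)]>\E[r(Y)]$ unless $\ell(Y)=r(Y)$ a.s.
\end{Lemma}

\begin{proof}
For $\ell=\ell_{d,L}$ and $y\ge0$ put $\Delta(y)=\PP(\ell(Y)>y)-\PP(r(Y)>y)$. Then $\int_0^\infty e^{sy}\Delta(y)\,dy$ equals $\E[e^{s\ell(Y)}-e^{sr(Y)}]/s$ for $s\in(0,b]$, and $\E[\ell(Y)-r(Y)]$ for $s=0$.

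We have $\{r(Y)>y\}=\{Y>y+j(y)\}$, where $j(y)=\sup\{z:r(z)\le y\}-y$ is nonnegative and nondecreasing. The event $\{\ell(Y)>y\}$ equals $\{Y>y\}$ for $y<d$, and $\{Y>y+L-d\}$ for $y\ge d$. Hence there is $d'\in[d,\infty]$ with
\begin{equation}\label{eq:signs}
\Delta\ge0\text{ on }(0,d),\qquad\Delta\le0\text{ on }(d,d'),\qquad\Delta\ge0\text{ on }(d',\infty).
\end{equation}
When $L=\infty$ we can take $d'=\infty$.

We next choose the layer so that
\begin{equation}\label{eq:match}
\int_0^\infty e^{\eta y}\Delta(y)\,dy=0,\qquad\int_0^\infty ye^{\eta y}\Delta(y)\,dy=0 .
\end{equation}
By continuity, the first equation holds for $\ell_{d^*,\infty}$ with some $d^*\in[0,\infty]$. For each $d\le d^*$ it holds for some $L\in[d,\infty]$, because the integral is nonnegative at $L=d$ and nonpositive at $L=\infty$. The resulting variable $\ell_{d,L}(Y)$ is a.s. unique, since it is monotone in $L$. By this uniqueness and the compactness of the parameter set, the second integral is a continuous function of $d\in[0,d^*]$.

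At $d=0$ the sign of $\Delta$ changes at most once, from negative to positive, so the second integral is nonnegative. At $d=d^*$ it changes at most once, in the opposite direction, so the integral is nonpositive. Some $d$ therefore gives \eqref{eq:match}.

If $d'=d$ or $d'=\infty$, then \eqref{eq:signs} and \eqref{eq:match} force $\Delta=0$ a.e. Otherwise, let $s\in[0,b]$ with $s\ne\eta$. Let $\chi$ be the affine function that agrees with $e^{(s-\eta)y}$ at $d$ and $d'$. By strict convexity, \eqref{eq:signs} and \eqref{eq:match},
\[
\int_0^\infty e^{sy}\Delta(y)\,dy=\int_0^\infty\bigl(e^{(s-\eta)y}-\chi(y)\bigr)e^{\eta y}\Delta(y)\,dy\ge0,
\]
with equality only if $\Delta=0$ a.e. Finally, if $\Delta=0$ a.e., then $\ell(Y)$ and $r(Y)$ are nondecreasing functions of $Y$ with the same law, so they coincide a.s.
\end{proof}

\begin{Theorem}\label{thm:CL}
Consider any set of types and any collection of per-claim treaties from which each type makes an optimal choice, possibly buying nothing. There is a collection of layer treaties, with an optimal choice for each type, such that:
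\begin{enumerate}
\item every type pays the same fee and has the same cost as before;
\item the profit from every type is at least as large as before;
\item the profit is strictly larger for every buyer whose original retention was not a.s. equal to a layer.
\end{enumerate}
\end{Theorem}

\begin{proof}
Replace the treaty $(K,r)$ selected by each buyer with $(K,\ell)$, where $\ell$ is given by Lemma \ref{lem:layer} at that buyer's risk aversion. The cost \eqref{eq:CL} is increasing in $\E[e^{\eta r(Y)}]$. So the buyer's own cost is unchanged, and no type finds the new treaty cheaper than the old one, whatever her risk aversion and claim frequency. All choices therefore remain optimal. The statements on profit follow from the last assertion of the lemma.
\end{proof}

With known risk aversion, Arrow's theorem \cite{Arrow} leads to a deductible with unlimited cover. Theorem \ref{thm:CL} shows that private information on risk aversion and claim frequency, whatever their joint distribution, requires at most one further feature in a per-claim treaty: a limit.

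\end{document}
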